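# A Critical Exponent in Weight Choice for Model Average Estimators in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

The most widely used model averaging weights, those based on the smoothed AIC and BIC, are proportional to a penalized maximized likelihood. This article determines how much such weights can gain in Gaussian linear regression with a fixed design, at least one mandatory regressor, and $m$ optional regressors. When the error variance is known, we prove that the total variance of the averaged fit is never smaller than the expected weighted mean of the total variances of the individual fits. This reverses the inequality that holds for fixed weights, and it is valid for every design, penalty, and parameter value. We deduce that the best submodel's prediction risk is at most $\sqrt{8\log m}+5$ times that of the average, and show that the leading constant is sharp. The power one on the likelihood is critical. For every fixed power between zero and one, the largest possible gain over the best submodel grows polynomially in $m$, and for powers below one half it has exact order $\sqrt m$. The variance and risk inequalities extend, up to a factor tending to one, to the usual smoothed AIC and BIC with estimated variance, provided that the full model is a candidate and the sample size is at least the cube of the number of regressors.

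KEY WORDS: Log-concavity; Reverse oracle inequality; Smoothed AIC; Smoothed BIC; Tempered weights; Variance reduction.

## 1. INTRODUCTION

One reason to average over models is that their errors may partly cancel. With fixed weights, the variance of an average is at most the weighted mean of the variances, and it can be far smaller. A recent literature measures the resulting gain by comparing the best fixed weights with the best single model. For nested models the risk can fall by a fixed proportion (Peng and Yang 2022; Xu and Zhang 2022; G. Cui and Yang 2026). For non-nested models its order can improve (B. Cui and Yang 2026).

The weights used in practice depend on the data. The commonest are the smoothed AIC (S-AIC) and smoothed BIC (S-BIC) weights of Buckland, Burnham, and Augustin (1997). Liang, Zou, Wan, and Zhang (2011) embedded both in the family

$$
\lambda_i\ \propto\ a^{q_i}(n-q_i)^b(\hat\sigma_i^2)^c, \tag{1}
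$$

where $n$ is the sample size, $q_i$ is the number of regressors in model $i$, and $\hat\sigma_i^2$ is that model's maximum likelihood variance estimate. Their OPT estimator chooses $(a,b,c)$ by minimizing a risk estimate. Both S-AIC and S-BIC have $c=-n/2$, so that the last factor in (1) is proportional to the maximized likelihood. We call weights with this exponent *likelihood weights*. In the simulations of Liang et al., OPT often outperformed S-AIC and S-BIC. This raises a structural question: can the benefits of averaging be obtained with likelihood weights and a well-chosen penalty, or must the exponent change?

Existing theory does not settle this. Optimality theorems and oracle inequalities (Hansen 2007; Leung and Barron 2006; Bellec 2018; Peng 2026) bound risks from above, and minimax lower bounds concern least favorable parameters. The question calls for a lower bound at every parameter value. Magnus (2002) gave such a bound for a single optional regressor. It is also well known that posterior model weights tend to concentrate on one model as information accumulates (Minka 2002; Clarke 2003; Yao et al. 2018). That argument does not apply when the weights are spread over many models, which is the situation for which averaging is intended. The closest result known to us comes from singular learning theory. There, when the model class contains the truth, the leading term of the Bayes generalization error at inverse temperature one depends only on a dimension-like invariant (Watanabe 2009). The equality case of our Theorem 1 is a finite sample counterpart.

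We answer the question for Gaussian linear regression with at least one mandatory regressor and $m$ optional ones, under squared prediction error. With known error variance, our findings are as follows.

1. Under likelihood weights, the total variance of the average is *at least* the expected weighted mean of the candidates' total variances. The randomness of the weights costs at least as much as the cancellation of errors saves, whatever the design, penalty, and parameter value.
2. For $m\ge3$, likelihood weights improve on the best submodel by a factor of at most $\sqrt{8\log m}+5$. The leading constant cannot be lowered.
3. If the likelihood is raised to any fixed power $\tau\in(0,1)$, the largest attainable factor grows polynomially in $m$. Its exact order is $\sqrt m$ when $\tau<1/2$.

Hence no choice of penalty can replace a change of exponent. The main tool is an inequality for the expected score of a mixture of centered Gaussian kernels, which appears to be new. It is in the spirit of Anderson (1955), and we prove it by combining Prékopa's (1973) theorem with a symmetrization of many independent copies of the problem.

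Section 2 introduces the estimators, and Section 3 gives the main results. Section 4 treats the weights (1) with estimated variance and comments on general likelihood models. Section 5 concludes. All theorems are proved in the Appendix.

## 2. MODEL SETUP AND ESTIMATORS

We adopt the framework of Liang et al. (2011). Let

$$
y=\mu+\varepsilon,\qquad \mu=X\beta+Z\gamma,\qquad \varepsilon\sim N(0,\sigma^2I_n). \tag{2}
$$

The $k\ge1$ columns of $X$ are focus regressors, which enter every model, and the $m$ columns of $Z$ are auxiliary. The matrix $(X:Z)$ is nonrandom and has full column rank. A submodel consists of $X$ and a subset of the columns of $Z$. The candidates are any $N$ distinct submodels, with index sets $S_1,\dots,S_N\subset\{1,\dots,m\}$. Put $q_i=k+|S_i|$.

Write
$$M=I_n-X(X'X)^{-1}X',\qquad T=(Z'MZ)^{1/2},\qquad \theta=T\gamma,\qquad \hat\theta=T^{-1}Z'My,$$
so that $\hat\theta\sim N(\theta,\sigma^2I_m)$. Let $W_i$ be the orthogonal projection onto the span of the columns of $T$ indexed by $S_i$, and let $P_i=I_m-W_i$. The least squares fit of model $i$ and its residual sum of squares are

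$$
\hat\mu_i=(I_n-M)y+MZT^{-1}W_i\hat\theta,\qquad \mathrm{RSS}_i=n\hat\sigma_i^2=\mathrm{RSS}_u+\|P_i\hat\theta\|^2,
$$

where $u$ denotes the full model. The matrix $MZT^{-1}$ has orthonormal columns, and $(I_n-M)y$, $\hat\theta$, and $\mathrm{RSS}_u$ are independent. The fit $\hat\mu_i$ has total variance $\sigma^2q_i$ and risk $R_i=\sigma^2q_i+\|P_i\theta\|^2$. We call model $i$ correct if $P_i\theta=0$. Let $R^*$ be the smallest risk among all $2^m$ submodels.

Until Section 4 we take $\sigma^2$ as known and study the weights

$$
\lambda_i=\frac{\pi_i\exp\{-\tau\,\mathrm{RSS}_i/(2\sigma^2)\}}{\sum_{j=1}^N\pi_j\exp\{-\tau\,\mathrm{RSS}_j/(2\sigma^2)\}}, \tag{3}
$$

where $\tau>0$ and the $\pi_i$ are arbitrary positive constants. This is the known variance form of (1), with $c=-\tau n/2$ and a general penalty. Likelihood weights have $\tau=1$. In that case $\pi_i=e^{-q_i}$ gives S-AIC and $\pi_i=n^{-q_i/2}$ gives S-BIC.

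The model average estimator is $\hat\mu_f=\sum_i\lambda_i\hat\mu_i$. Its risk and total variance are

$$
R=E\|\hat\mu_f-\mu\|^2,\qquad V=E\|\hat\mu_f-E\hat\mu_f\|^2\le R.
$$

We also use

$$
\bar q=E\sum_i\lambda_iq_i,\qquad \Delta=E\sum_i\lambda_i\|\hat\mu_i-\hat\mu_f\|^2,\qquad \bar\theta=E\sum_i\lambda_iW_i\hat\theta .
$$

Thus $\sigma^2\bar q$ is the expected weighted mean of the candidates' total variances, and $\Delta$ measures how much the candidates disagree.

## 3. VARIANCE AND ATTAINABLE GAIN OF THE MODEL AVERAGE ESTIMATOR

### 3.1 A Lower Bound on the Variance

For nonrandom weights, convexity gives $V\le\sigma^2\bar q$. Likelihood weights satisfy the opposite inequality.

**Theorem 1.** *Under model (2) and the weights (3), the following hold for every design, candidate set, and parameter value.*

*(i) For every $\tau>0$,*
$$
V=\sigma^2\bar q+\bar\theta'(\theta-\bar\theta)-(1-\tau)\Delta. \tag{4}
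$$

*(ii) If $\tau\le1$, then $\bar\theta'(\theta-\bar\theta)\ge0$.*

*(iii) If $\tau=1$, then*
$$
V\ \ge\ \sigma^2\bar q, \tag{5}
$$
*with equality when all candidates are correct. If $\tau<1$ and $N\ge2$, then (5) fails at $\gamma=0$.*

*(iv) For every $\tau>0$, $V\ge\sigma^2\bar q/\kappa$, where $\kappa=\max\{\tau,\ 1+(1-\tau)\sqrt m\}$.*

*Proof.* See the Appendix.

Identity (4) follows from the divergence calculation used by George (1986), Leung and Barron (2006), and Liang et al. (2011). The substance of the theorem is part (ii), which says that $\bar\theta$ lies in the ball having the segment from $0$ to $\theta$ as a diameter. Each realization of $\sum_i\lambda_iW_i\hat\theta$ lies in the corresponding ball for $\hat\theta$, as in Chamberlain and Leamer (1976). That fact does not pass to expectations by convexity, because the weights and $\hat\theta$ are dependent.

The equality case illustrates the cancellation. Suppose that there are many correct candidates, each with $d$ auxiliary regressors, and that the ranges of the $W_i$ are mutually orthogonal. Equal fixed weights give $V=\sigma^2(k+d/N)$. Likelihood weights give exactly $V=\sigma^2(k+d)$, however large $N$ is.

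**Corollary 1.** *If all $2^m$ submodels are candidates, $\tau=1$, and $\pi_i=a^{q_i}$, then $V\ge\sigma^2\{k+ma/(1+a)\}$.*

Indeed, adding a regressor multiplies a model's weight by at least $a$. The models containing any given regressor therefore have total weight at least $a/(1+a)$, and (5) applies. In particular, all-subsets S-AIC always retains more than a quarter of the full model's total variance.

### 3.2 Comparison With the Best Submodel

Averaging can also cancel biases. The next theorem limits the combined effect.

**Theorem 2.** *Under model (2) and the weights (3), let $m\ge3$ and $\tau=1$. For every design, candidate set, and parameter value,*

$$
R^*\le\big(\sqrt{8\log m}+5\big)R \tag{6}
$$

*and*

$$
\min_{1\le i\le N}R_i\le\big\{(1+\sqrt{2\log m})^2+3\big\}R. \tag{7}
$$

*For general $\tau>0$, both inequalities hold with their right sides multiplied by $\kappa\max(1,\tau^{-2})$.*

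*Proof.* See the Appendix.

These are oracle inequalities in reverse. They require no condition on collinearity, sparsity, or signal strength. They depend on $\log m$, although $\log N$ may be of order $m$. They also hold when the constants $\pi_i$ are chosen with knowledge of the true parameter.

### 3.3 The Transition at the Likelihood Exponent

Fix $k\ge1$. Define the largest attainable gain
$$
G_m(\tau)=\sup R^*/R,
$$
where the supremum is over sample sizes, designs with $m$ auxiliary regressors, parameter values, candidate sets, and constants $\pi_i$.

**Theorem 3.** *Under model (2) and the weights (3), let $k$ and $\tau$ be fixed and let $m\to\infty$.*

*(i) If $\tau\ge1$, then*
$$
\{1-o(1)\}\,\tau^{-1}\sqrt{8\log m}\le G_m(\tau)\le\tau\big(\sqrt{8\log m}+5\big).
$$
*In particular, $G_m(1)\sim\sqrt{8\log m}$. The leading term $2\log m$ in (7) is also sharp.*

*(ii) If $0<\tau<1$, then $G_m(\tau)\le1+\sqrt{m/\tau}$. Moreover, let $0<\zeta\le1/2$ and $\zeta<1-\tau$. Average over all submodels, with $\pi_i=a^{q_i}$ and $a=\lfloor m^\zeta\rfloor/m$. For all large $m$ there are a design and a parameter value for which*
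$$
R\le C\sigma^2\qquad\text{and}\qquad R^*\ge m^\zeta\sigma^2, \tag{8}
$$
*where $C$ depends only on $k$, $\tau$, and $\zeta$.*

*Proof.* See the Appendix.

The three regimes are as follows.

| Fixed power $\tau$ | Corresponding $c$ in (1) | Largest gain $G_m(\tau)$ |
|---|---|---|
| $\tau\ge1$ | $c\le-n/2$ | exact order $\sqrt{\log m}$ |
| $1/2\le\tau<1$ | $-n/2<c\le-n/4$ | between $m^{1-\tau-o(1)}$ and $O(\sqrt m)$ |
| $0<\tau<1/2$ | $-n/4<c<0$ | exact order $\sqrt m$ |

The design behind (8) has highly equicorrelated auxiliary regressors with equal coefficients, as when many proxies measure one latent variable. A related correlated design was used by B. Cui and Yang (2026) to study infeasible fixed weights. In our example the tempered average, whose tuning constants do not involve $\beta$ or $\gamma$, has bounded risk. By (6), every likelihood-weighted average has risk at least $m^\zeta\sigma^2/(\sqrt{8\log m}+5)$ on the same problem.

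## 4. ESTIMATED VARIANCE AND GENERAL PARAMETRIC MODELS

We now return to weights that do not involve $\sigma^2$.

**Theorem 4.** *Under model (2), let $m\ge3$ and $n\ge(k+m)^3$. Suppose that the full model $u$ is a candidate and that*
$$
\lambda_i\propto\pi_i(\hat\sigma_i^2)^{-n/2},\qquad 0<\pi_i\le n^{m/2}\pi_u,
$$
*as is the case for S-AIC and S-BIC. There is a numerical sequence $\epsilon_n\to0$, depending on nothing but $n$, such that*
$$
V\ge(1-\epsilon_n)\sigma^2\bar q\qquad\text{and}\qquad R\ge\frac{(1-\epsilon_n)R^*}{\sqrt{8\log m}+5}.
$$

*Proof.* See the Appendix.

**Corollary 2.** *Fix $k$ and average over all submodels. There is a constant $C$ with the following property. For every large $m$, and every $n$ that is sufficiently large given $m$, there are a design and a parameter value for which:*

- *the weights (1) with $(a,b,c)=(\lfloor\sqrt m\rfloor/m,\,0,\,-n/8)$ give risk at most $C\sigma^2$;*
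- *S-AIC and S-BIC both have risk at least $C^{-1}\sigma^2\sqrt{m/\log m}$.*

To see this, fix the $T$ and $\theta$ supplied by Theorem 3(ii) with $\tau=1/4$ and $\zeta=1/2$, and let $n\to\infty$. The weights (1) converge in probability to (3). The risks converge as well, because $\|\sum_i\lambda_iW_i\hat\theta\|\le\|\hat\theta\|$. The second assertion follows from (8) and Theorem 4. Thus the family searched by the OPT estimator contains members that can be polynomially better than both conventional rules.

The theory also applies to the local misspecification framework of Hjort and Claeskens (2003). There the standardized S-AIC estimator of the auxiliary parameters converges in distribution to $\sum_S\lambda_SH_S\xi$. Here $\xi$ is normal with identity covariance, $H_S$ is the projection associated with subset $S$, and $\lambda_S\propto\exp(\xi'H_S\xi/2-|S|)$. This is $\sum_i\lambda_iW_i\hat\theta$ with $\sigma=\tau=1$, so Theorems 1 and 2 describe the limit variable in such likelihood models.

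## 5. CONCLUDING REMARKS

Discussions of information criterion weights usually concern the penalty. Our results show that the exponent has a separate role. In Gaussian regression with known variance, the conventional exponent forfeits the whole variance reduction that averaging offers, whatever the penalty. Any fixed smaller power permits gains that the conventional one cannot approach. This gives a finite sample reason for treating $c$ in (1) as a tuning parameter.

The results concern total variance and prediction risk, and they make no assertion about a single focus coefficient. Theorem 3(ii) exhibits favorable designs. It does not claim that tempering always helps, or that a particular data-driven choice of $(a,b,c)$ attains the gain. We have not determined the exact order of $G_m(\tau)$ for $1/2\le\tau<1$, nor the weakest sample size condition for Theorem 4.

## APPENDIX: PROOFS OF THEOREMS

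By rescaling, take $\sigma=1$. Write $x=\hat\theta=\theta+z$ with $z\sim N(0,I_m)$, and put

$$
f=\sum_i\lambda_iW_ix,\qquad v=E\|f-\bar\theta\|^2,\qquad r=E\|f-\theta\|^2,\qquad d=E\sum_i\lambda_i|S_i|.
$$

Then $V=k+v$, $R=k+r$, $\bar q=k+d$, and $\Delta=E\sum_i\lambda_i\|W_ix-f\|^2$. The weights (3) are proportional to $\pi_i\exp(-\tau x'P_ix/2)$.

We use two standard results. Stein's (1981) identity states that $Ez'F(z)=E\operatorname{div}F(z)$ for smooth $F$ with polynomially bounded derivatives. Prékopa's (1973) theorem states that if $F(z,u)$ is jointly log-concave, then $\int F(z,u)\,dz$ is log-concave in $u$.

### An Inequality for Gaussian Mixtures

**Lemma A.1.** *Let $0<\tau\le1$, and let $A_1,\dots,A_N$ be symmetric matrices with $0\preceq A_i\preceq\tau I$. Put*
$$p(x)=\sum_i\pi_i\exp(-x'A_ix/2),\qquad \psi=-\nabla\log p,\qquad \bar\psi=E\psi(\theta+z).$$
*Then $\|\bar\psi\|^2\le\tau\,\theta'\bar\psi$ for every $\theta$.*

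*Proof. Step 1: even mixtures.* In any dimension, consider a finite mixture
$$
\tilde p(z)=\sum_j\tilde\pi_j\exp\{-(z+u_j)'\tilde A_j(z+u_j)/2\},\qquad \tilde\pi_j>0,\quad 0\preceq\tilde A_j\preceq\tau I,
$$
and suppose that $\tilde p(z)=\tilde p(-z)$. Let $z$ have the standard normal density $\phi$. Given $z$, draw an index $J$ with probabilities proportional to the terms of $\tilde p(z)$. Set $\xi=\tilde A_J(z+u_J)$.

Since $\tilde A_j\preceq I$, every term of $\tilde p/\phi$ is log-convex, and hence so is their sum. Therefore $\phi/\tilde p$ is even and log-concave. Define
$$
F_j(u)=-\log\int\frac{\phi(z)}{\tilde p(z)}\exp\{-(z+u)'\tilde A_j(z+u)/2\}\,dz.
$$
Bounding $\tilde p$ below by its $j$th term shows that the integrand is at most $\phi(z)$ times the exponential of an affine function of $z$. So $F_j$ is finite and smooth. It is even, and it is convex by Prékopa's theorem. Also, $F_j(u)-u'\tilde A_ju/2$ is minus the logarithm of a Laplace transform, and so is concave. Thus $\nabla F_j(0)=0$ and $0\preceq\nabla^2F_j\preceq\tau I$.

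It follows that $\nabla F_j(u_j)=Hu_j$, where $H=\int_0^1\nabla^2F_j(su_j)\,ds$ satisfies $0\preceq H\preceq\tau I$. Hence, for any vector $t_j$,
$$
\tau u_j'\nabla F_j(u_j)\ge\|\nabla F_j(u_j)\|^2\ge2t_j'\nabla F_j(u_j)-\|t_j\|^2 .
$$
Differentiation under the integral gives $\nabla F_j(u_j)=E(\xi\mid J=j)$. Averaging over $J$, we obtain
$$
E(\tau u_J-2t_J)'\xi\ge-E\|t_J\|^2. \tag{A.1}
$$

*Step 2: removing the symmetry.* The function $z\mapsto p(\theta+z)$ is generally not even. We use the tensor power device, symmetrizing a product of many copies so that the symmetrization has a negligible effect on each. For $\mathbf z=(z_1,\dots,z_K)$, with independent $N(0,I_m)$ blocks, let
$$
p_+(\mathbf z)=\prod_{l=1}^Kp(\theta+z_l),\qquad \tilde p(\mathbf z)=p_+(\mathbf z)+p_+(-\mathbf z),\qquad \omega=p_+/\tilde p .
$$
Then $\tilde p$ is an even mixture of the type in Step 1. Its terms are indexed by $j=(\pm,i_1,\dots,i_K)$, with $\tilde A_j=\operatorname{diag}(A_{i_1},\dots,A_{i_K})$ and $u_j=\pm(\theta,\dots,\theta)$. Take $t_j=\pm(\bar\psi,\dots,\bar\psi)$, with the same sign.

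Given $\mathbf z$, the sign of $J$ is positive with probability $\omega(\mathbf z)$. Given $\mathbf z$ and a positive sign, the $l$th block of $\xi$ has mean $\psi(\theta+z_l)$. The substitution $\mathbf z\to-\mathbf z$ shows that the two signs contribute equally to the left side of (A.1). After division by $K$, that inequality becomes
$$
2E\Big\{\omega(\mathbf z)\,\frac1K\sum_{l=1}^K(\tau\theta-2\bar\psi)'\psi(\theta+z_l)\Big\}\ge-\|\bar\psi\|^2 .
$$
Now $0\le\omega\le1$, and $E\omega=1/2$ because $\omega(\mathbf z)+\omega(-\mathbf z)=1$. Since $\|\psi(x)\|\le\|x\|$, the sample mean converges in $L^1$ to the constant $(\tau\theta-2\bar\psi)'\bar\psi$ as $K\to\infty$. Hence $(\tau\theta-2\bar\psi)'\bar\psi\ge-\|\bar\psi\|^2$, which is the assertion. ∎

### Proof of Theorem 1

Differentiation gives $\nabla\lambda_i=\tau\lambda_i(W_ix-f)$. Therefore
$$\operatorname{div}f=\sum_i\lambda_i|S_i|+\tau\sum_i\lambda_i\|W_ix-f\|^2 .$$
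Stein's identity and the Cauchy–Schwarz inequality yield
$$
d+\tau\Delta=Ez'f=Ez'(f-\bar\theta)\le\sqrt{mv}. \tag{A.2}
$$
Since $\|W_ix\|^2=x'W_ix$, we also have
$$
\Delta=Ex'f-E\|f\|^2=\theta'\bar\theta+d+\tau\Delta-\|\bar\theta\|^2-v.
$$
This proves (i).

For (ii), apply Lemma A.1 with $A_i=\tau P_i$. Then $\psi(x)=\tau(x-f)$ and $\bar\psi=\tau(\theta-\bar\theta)$. The lemma gives $\|\theta-\bar\theta\|^2\le\theta'(\theta-\bar\theta)$, as required.

Inequality (5) follows from (i) and (ii). If all candidates are correct, the weights are even functions of $z$ and $f-\theta=\sum_i\lambda_iW_iz$ is odd. Then $\bar\theta=\theta$, and (4) reads $V=\bar q-(1-\tau)\Delta$. This applies in particular at $\gamma=0$. If $N\ge2$, the projections $W_i$ are distinct and the weights are positive, so $\Delta>0$. This proves (iii).

For (iv), first let $\tau\le1$. Parts (i) and (ii) give $d\le v+(1-\tau)\Delta$. Multiplying by $\tau$ and using (A.2), we get
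$$
d\le\tau v+(1-\tau)\sqrt{mv}.
$$
Since $\sqrt v\le k+v$, it follows that $k+d\le\kappa(k+v)$.

Now let $\tau>1$. Write $z=z_1+z_2$, with independent $z_1\sim N(0,\tau^{-1}I)$ and $z_2\sim N(0,(1-\tau^{-1})I)$. Given $z_2$, the vector $x$ is normal with covariance $\tau^{-1}I$, and the $\lambda_i$ are likelihood weights for that variance. By (5), the conditional total variance of $f$ is at least $\tau^{-1}E(\sum_i\lambda_i|S_i|\mid z_2)$. Taking expectations gives $v\ge d/\tau$, so $k+d\le\tau(k+v)$. ∎

### Proof of Theorem 2

Let $\tau>0$ be arbitrary, and put $\Lambda=1+\sqrt{2\log m}$. We first show that
$$
\Delta\le r+\tau^{-2}\Lambda^2(d+1). \tag{A.3}
$$
The argument bounds a selection effect by an entropy, as in Russo and Zou (2020).

Given $x$, draw $J$ with probabilities $\lambda_i$. Let $p_i=P(J=i)$, and let $H=-E\log p_J$ be the entropy of $J$. Since $\sum_im^{-|S_i|}\le(1+1/m)^m\le e$, Jensen's inequality gives $E\log(m^{-|S_J|}/p_J)\le1$. As $m\ge3$, it follows that $H\le(d+1)\log m$.

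The vector $g_i=W_ix-\theta=W_iz-P_i\theta$ lies in a nonrandom subspace of dimension at most $|S_i|+1$. Let $\chi_i$ be the squared norm of the projection of $z$ on that subspace. For $0<t<1$, Jensen's inequality gives
$$
E\log\big\{p_J(1-t)^{(|S_J|+1)/2}e^{t\chi_J/2}\big\}\le\log\sum_ip_i(1-t)^{(|S_i|+1)/2}Ee^{t\chi_i/2}\le0.
$$
Using $-\log(1-t)\le t/(1-t)$, we obtain
$$
E\chi_J\le\frac{2H}t+\frac{d+1}{1-t}\le(d+1)\Big(\frac{2\log m}t+\frac1{1-t}\Big).
$$
The minimum of the right side over $t$ is $(d+1)\Lambda^2$. Since $E\|g_J\|^2=r+\Delta$, (A.2) and the Cauchy–Schwarz inequality give
$$
\tau\Delta\le Ez'g_J\le\{(d+1)\Lambda^2(r+\Delta)\}^{1/2}.
$$
Thus $\Delta^2\le A(r+\Delta)$ with $A=\tau^{-2}\Lambda^2(d+1)$. This forces $\Delta\le A+r$, which is (A.3).

Next we use Maurey's sampling argument (Pisier 1981). Given $x$, draw $J_1,\dots,J_\ell$ independently with probabilities $\lambda_i$. The submodel indexed by $S_{J_1}\cup\dots\cup S_{J_\ell}$ has at most $\sum_l|S_{J_l}|$ auxiliary regressors. The span of its columns of $T$ contains $\ell^{-1}\sum_lW_{J_l}x$. Its squared bias is therefore at most $\|\ell^{-1}\sum_lW_{J_l}x-\theta\|^2$, which has expectation $r+\Delta/\ell$. Hence, for every integer $\ell\ge1$,
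$$
R^*\le R+\ell d+\Delta/\ell. \tag{A.4}
$$
When $\ell=1$ the sampled model is a candidate, so the right side then also bounds $\min_iR_i$.

By Theorem 1(iv), $d+1\le\bar q\le\kappa R$. Put $\kappa_1=\kappa\max(1,\tau^{-2})\ge1$. Then $d\le\kappa_1R$, and (A.3) gives $\Delta\le\kappa_1(1+\Lambda^2)R$. The right side of (A.4) is thus at most
$$\kappa_1\{1+\ell+(1+\Lambda^2)/\ell\}R.$$
The choice $\ell=1$ gives (7). The choice $\ell=\lceil\Lambda\rceil$ makes the expression in braces at most $2\Lambda+3=\sqrt{8\log m}+5$, which gives (6). ∎

### Proof of Theorem 3

*Upper bounds.* For $\tau\ge1$, apply Theorem 2 with $\kappa=\tau$. For $\tau<1$, take $\ell=\lceil\tau^{-1/2}\rceil\le2\tau^{-1/2}$ in (A.4). By (A.2),
$$
R^*-R\le2\tau^{-1/2}(d+\tau\Delta)\le2\sqrt{mr/\tau}\le\sqrt{m/\tau}\,R.
$$

*A family of designs.* Every symmetric positive definite matrix occurs as $T$ for some design. Let $\mathbf 1$ be the vector of ones and $\mathbf 1_S$ the indicator vector of $S$. For $B,\delta>0$, take
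$$
T=\delta I+\mathbf 1\mathbf 1'/m,\qquad \gamma=\frac B{m\delta}\mathbf 1 .
$$
Let all subsets be candidates, with $\pi_S\propto a^{|S|}$. We compute the limit as $\delta\to0$, with everything else fixed.

For nonempty $S$, the range of $W_S$ is spanned by the vectors supported on $S$ with zero sum, together with $\delta\mathbf 1_S/|S|+\mathbf 1/m$. The last vector is orthogonal to the others and tends to $\mathbf 1/m$. Also,
$$
\theta-\frac B{\delta|S|}T\mathbf 1_S=B\Big(\frac{\mathbf 1}m-\frac{\mathbf 1_S}{|S|}\Big).
$$
The right side is orthogonal to the limiting range, so it is the limit of $P_S\theta$. Consequently
$$
R_S-k\to|S|+B^2\Big(\frac1{|S|}-\frac1m\Big)\ge2B-\frac{B^2}m. \tag{A.5}
$$

The risk of the empty model tends to infinity. Comparison with the full model shows that its weight is at most $a^{-m}e^{-\tau\|x\|^2/2}$. Hence $E\lambda_\emptyset\|\theta\|^2\to0$, and the empty model drops out of the average.

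Let $\bar z=\mathbf 1'z/m$. For nonempty $S$, define
$$
h_S=\frac{B-\sum_{j\in S}z_j}{|S|},\qquad (u_S)_j=(z_j+h_S)1\{j\in S\}.
$$
Then $\mathbf 1'u_S=B$ and $\|u_S\|^2\le\|z\|^2+B^2$. The limits above give
$$W_Sx-\theta\to\bar z\mathbf 1+(u_S-B\mathbf 1/m),$$
where the two summands are orthogonal. It follows that $\|P_Sx\|^2\to\|z-u_S\|^2-m(\bar z-B/m)^2$. The limiting weights are therefore proportional to
$$
w_S=a^{|S|}\exp\Big\{\frac\tau2\Big(\sum_{j\in S}z_j^2-|S|h_S^2\Big)\Big\},\qquad S\ne\emptyset .
$$
From now on $\lambda_S$ denotes these limiting weights. Dominated convergence gives
$$
\lim_{\delta\to0}r\le1+E\Big\|\sum_S\lambda_Su_S\Big\|^2. \tag{A.6}
$$

*Lower bounds in (i).* Fix $0<\alpha<1$, and put $t=\sqrt{2\log m}$ and $B=\alpha t/\tau$. Let $a\to0$ after $\delta\to0$. Only singletons retain weight, with $\lambda_j\propto e^{\alpha tz_j}$. The expectation in (A.6) tends to $B^2E\sum_j\lambda_j^2\le B^2E\max_j\lambda_j$.

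The following estimate is the usual high temperature calculation for the random energy model (Derrida 1981). Put $\eta=(1-\alpha)^2/4$. We have $\max_jz_j\le(1+\eta)t$ except with probability at most $m^{-2\eta}$. The number of indices with $z_j\ge\alpha t$ is binomial with mean $m^{1-\alpha^2+o(1)}$. By Chebyshev's inequality, it exceeds half its mean except with polynomially small probability. When both events occur,
$$
\max_j\lambda_j\le m^{2\alpha(1+\eta)-2\alpha^2-(1-\alpha^2)+o(1)}\le m^{-(1-\alpha)^2/2+o(1)}.
$$
Thus $B^2E\max_j\lambda_j\to0$. For suitably small $a$ and $\delta$, we get $r\le1+o(1)$, while $R^*-k\ge2B-o(1)$ by (A.5).

To remove the effect of $k$, split the $m$ regressors into a fixed number $K$ of blocks of nearly equal size. Take $T$ block diagonal and use the construction in each block. The weights factorize over blocks, so both $r$ and $R^*-k$ add over blocks. Hence
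$$
\liminf_{m\to\infty}\frac{G_m(\tau)}{\sqrt{8\log m}}\ge\frac\alpha\tau\cdot\frac K{k+K}.
$$
Let $K\to\infty$ and $\alpha\to1$.

For the sharpness of (7), take $\tau=1$ and keep as candidates only the models with exactly one regressor from each block. The limiting average is unchanged. By (A.5), each candidate has limiting risk $\{2\alpha^2+o(1)\}K\log m$. Letting $K\to\infty$ and $\alpha\to1$ gives the claim.

*Lower bound in (ii).* Use one block, with $B=\lfloor m^\zeta\rfloor\le\sqrt m$ and $a=B/m$. By (A.5), $R^*\ge m^\zeta$ for large $m$ and small $\delta$. It remains to bound the expectation in (A.6) by a constant.

Put $\eta=\min(\tau,1-\tau)$ and $K=(4/\eta)(3+\eta^{-1/2})$. Call $S$ *regular* if $|h_S|\le K$. Let
$$
\mathcal E=\Big\{\bar z\ge-1,\ \max_j|z_j|\le3\sqrt{\log m}\Big\}.
$$
Then $P(\mathcal E^c)=O(m^{-7/2})$. Since $\|u_S\|^2\le\|z\|^2+m$, the Cauchy–Schwarz inequality shows that $\mathcal E^c$ contributes $o(1)$ to (A.6).

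We first dispose of the irregular sets. If $|S|=B$, then $\sum_{j\in S}z_j^2-|S|h_S^2\ge2\sum_{j\in S}z_j-B$. Jensen's inequality over these sets, together with $\binom mBa^B\ge1$, shows that on $\mathcal E$,
$$
\sum_Sw_S\ge\exp\{\tau(2B\bar z-B)/2\}\ge e^{-2B}. \tag{A.7}
$$

For a set of size $s$, put $t=s^{-1/2}\sum_{j\in S}z_j$ and $t_0=B/\sqrt s$. Then $sh_S^2=(t-t_0)^2$, and $\sum_{j\in S}z_j^2-t^2$ is a $\chi^2_{s-1}$ variable independent of $t$. Therefore
$$
Ew_S1\{|h_S|>K\}\le(a/\sqrt\eta)^s\int_{|t-t_0|>K\sqrt s}\exp\Big[-\frac\eta2\{t^2+(t-t_0)^2\}\Big]\frac{dt}{\sqrt{2\pi}}.
$$
On the domain of integration,
$$
t^2+(t-t_0)^2\ge\frac{t^2}2+\frac{B^2}{4s}+\frac{K^2s}2\ge\frac{t^2+KB}2 .
$$
The integral is thus at most $(2/\eta)^{1/2}e^{-\eta KB/4}$. Summing over $S$ and using $(1+a/\sqrt\eta)^m\le e^{B/\sqrt\eta}$, we find that the irregular sets have expected total $w_S$ at most $(2/\eta)^{1/2}e^{-3B}$. By (A.7), their expected total weight on $\mathcal E$ is $O(e^{-B})$. Since $\|u_S\|^2=O(m\log m)$ on $\mathcal E$,
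$$
E\Big\{1_{\mathcal E}\Big\|\sum_{S\text{ irregular}}\lambda_Su_S\Big\|^2\Big\}=o(1).
$$

Now let $S$ be regular, and put $L=K+3\sqrt{\log m}$. On $\mathcal E$ we have $B\le|S|L$, so $|S|-1\ge L^2$ for large $m$. For $j\in S$, direct calculation gives
$$
\frac{w_S}{w_{S\setminus\{j\}}}=a\exp\Big\{\frac\tau2\cdot\frac{|S|}{|S|-1}(z_j+h_S)^2\Big\}\le2a\,e^{\tau(|z_j|+K)^2/2}.
$$
The regular sets containing $j$ therefore have total weight at most $\min\{1,\,2ae^{\tau(|z_j|+K)^2/2}\}$. For each of them, $|(u_S)_j|\le|z_j|+K$.

Put $\rho=1/(1-\zeta)$, so that $\rho\le2$, $\rho\tau<1$, and $ma^\rho\le1$. Since $\min(1,y^2)\le y^\rho$ for $y\ge0$,
$$
E\Big\{1_{\mathcal E}\Big\|\sum_{S\text{ regular}}\lambda_Su_S\Big\|^2\Big\}\le m(2a)^\rho\,E\Big\{(|z_1|+K)^2e^{\rho\tau(|z_1|+K)^2/2}\Big\}.
$$
The right side is bounded in $m$, because $\rho\tau<1$. Taking $\delta$ small enough proves (8). ∎

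### Proof of Theorem 4

All order terms below are uniform over the problems allowed in the theorem. It suffices to treat large $n$, since we may put $\epsilon_n=1$ otherwise.

Let $s=\mathrm{RSS}_u\sim\chi^2_{n-k-m}$, and set $\tau=n/s$ and $\mathcal A=\{|\tau-1|\le n^{-1/4}\}$. Since $k+m\le n^{1/3}$, Chebyshev's inequality gives $P(\mathcal A^c)=O(n^{-1/2})$. Condition on a value of $s$ in $\mathcal A$, so that $n/2\le s\le2n$. This leaves the law of $x$ unchanged.

With $D_i=\|P_ix\|^2$, the weights satisfy $\lambda_i\propto\pi_i(1+D_i/s)^{-n/2}$. We compare them with $\lambda_i^\circ\propto\pi_ie^{-\tau D_i/2}$, and write $f^\circ$ for the corresponding average. Because $D_u=0$,
$$
\max(\lambda_i,\lambda_i^\circ)\le n^{m/2}\{1+D_i/(2n)\}^{-n/2}.
$$

Put $L=16m\log n$, which is less than $n$. The function $\sqrt D\{1+D/(2n)\}^{-n/2}$ decreases for $D\ge L$, and its value at $L$ is at most $\sqrt L\,e^{-L/8}$. Hence
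$$
\sum_{i:D_i>L}(\lambda_i+\lambda_i^\circ)\sqrt{D_i}\le2^{m+1}n^{m/2}\sqrt L\,n^{-2m}\le2\sqrt L\,n^{-m}.
$$
In particular, these models have total weight at most $2n^{-3}$ under either scheme.

When $D_i\le L$,
$$
0\le\frac n2\Big\{\frac{D_i}s-\log\Big(1+\frac{D_i}s\Big)\Big\}\le\frac{L^2}n,
$$
and therefore $\lambda_i/\lambda_i^\circ=1+O(L^2/n)$. Since $\|W_ix-x\|=\sqrt{D_i}$ and $1\le q_i\le n^{1/3}$, we conclude that, uniformly in $x$,
$$
\|f-f^\circ\|=O(L^{5/2}/n)=o(1),\qquad \sum_i\lambda_iq_i\le\{1+o(1)\}\sum_i\lambda_i^\circ q_i .
$$

The conditional total variance and risk of each fit are at least $k\ge1$. By the triangle inequality, those of the two fits agree up to a factor $1+o(1)$. On $\mathcal A$ we also have $\kappa\max(1,\tau^{-2})=1+O(n^{-1/12})$. Applying Theorems 1(iv) and 2 to $\lambda^\circ$, we obtain, on $\mathcal A$,
$$
\operatorname{tr}\operatorname{var}(\hat\mu_f\mid s)\ge\{1-o(1)\}E\Big(\sum_i\lambda_iq_i\,\Big|\,s\Big),\qquad E(\|\hat\mu_f-\mu\|^2\mid s)\ge\frac{\{1-o(1)\}R^*}{\sqrt{8\log m}+5}.
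$$
Integrate over $\mathcal A$. The theorem follows because $V\ge E\operatorname{tr}\operatorname{var}(\hat\mu_f\mid s)$, and because $\mathcal A^c$ contributes at most $(k+m)P(\mathcal A^c)=o(1)$ to $\bar q\ge1$. ∎
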